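# A multilevel linearized penalty method for nonconvex constrained stochastic optimization with oracle complexity below $\epsilon^{-3}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth expectation plus a convex regularizer under nonconvex equality and inequality constraints. Under mean-squared smoothness, the method of Shi, Wang and Wang reaches an $\epsilon$-KKT point with $\mathcal O(\epsilon^{-4})$ stochastic gradients, or $\mathcal O(\epsilon^{-3})$ from a nearly feasible start. Later methods also stop at the exponent 3. We show that this exponent can be lowered in every fixed dimension $n$ when the domain is bounded. From an arbitrary start, a multilevel linearized penalty method (MLPM) needs $\tilde{\mathcal O}(\epsilon^{-p_n})$ stochastic gradients, where $p_n=2$ for $n\le4$ and $p_n=3-(13n-20)/(n^2+7n-12)$ for $n\ge4$. It returns an $\epsilon$-stationary point without a constraint qualification, and an $\epsilon$-KKT point with one. A lower bound for all randomized algorithms shows that the optimal exponent is $3-13/n+\mathcal O(n^{-2})$, and exactly 2 for $n\le4$. The constants depend on $n$.

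**Keywords:** Nonconvex optimization, functional constraint, stochastic gradient, multilevel estimation, oracle complexity, lower bound

**Mathematics Subject Classification:** 90C15, 90C26, 90C30, 90C60

## 1 Introduction

This paper concerns the constrained stochastic program

$$
\begin{aligned}\min_{x\in X}\quad&\{f(x)\equiv\mathbb E_\xi[\mathbf F(x;\xi)]\}+h(x)\\ \text{s.t.}\quad&c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I.\end{aligned}\tag{1}
$$

Here $X\subset\mathbb R^n$ is compact and convex, $h$ is convex, and $f$ and the $c_i$ are smooth and possibly nonconvex. The constraints are deterministic, while $f$ is available only through stochastic gradients $\nabla\mathbf F(x;\xi)$. The number of stochastic gradients that a method evaluates is its oracle complexity.

Shi, Wang and Wang [17] combined recursive momentum [7] with a linearized augmented Lagrangian. Under mean-squared smoothness their method, MLALM, has oracle complexity $\mathcal O(\epsilon^{-4})$ for an $\epsilon$-stationary point and, under a constraint qualification (CQ), for an $\epsilon$-KKT point [17, Theorems 4 and 5]. From a nearly feasible start both bounds become $\mathcal O(\epsilon^{-3})$. Lu, Mei and Xiao [16] obtained $\tilde{\mathcal O}(\epsilon^{-3})$ from any start under an error bound. The order $\mathcal O(\epsilon^{-3})$ has since been reached for equality constraints under uniform LICQ [6, 15]. These bounds are dimension-free, and among dimension-free bounds the exponent 3 is optimal for unconstrained problems [4].

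The hard instances of [4], however, grow in dimension and diameter as $\epsilon\to0$. They do not determine how the cost depends on $\epsilon$ for a given $n$ and a given bounded $X$, the situation of both test problems in [17]. For exact oracles, Vavasis [18] showed that gradient descent can be beaten on a cube of fixed dimension. That theory is developed in [5, 11, 19], and [20] determines the randomized exponent on the cube. We know of no corresponding result for mean-squared smooth stochastic gradients, with or without functional constraints.

| Method | Constraints | Main extra conditions | Oracle complexity |
|---|---|---|---|
| Quadratic penalty [2] | $=$ | error bound | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| MLALM [17] | $=,\le$ | CQ for KKT points | $\mathcal O(\epsilon^{-4})$; $\mathcal O(\epsilon^{-3})$ from a nearly feasible start |
| Truncated momentum [16] | $=$ | error bound | $\tilde{\mathcal O}(\epsilon^{-3})$ |
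| Augmented Lagrangians [6, 15] | $=$ | uniform LICQ | $\mathcal O(\epsilon^{-3})$ |
| MLPM (this paper) | $=,\le$ | $X$ bounded, $n$ fixed; CQ for KKT points | $\tilde{\mathcal O}(\epsilon^{-p_n})$, $p_n<3$ |

Table 1: Oracle complexities under mean-squared smoothness.

### 1.1 Contributions

Define

$$
p_n=\begin{cases}2,&n\le4,\\[2pt] 3-\dfrac{13n-20}{n^2+7n-12},&n\ge5,\end{cases}\qquad
q_n=\begin{cases}2,&n\le13,\\[2pt] 3-\dfrac{13n-59}{n^2-4n-7},&n\ge14.\end{cases}
$$

1. We prove the conclusions of [17, Theorems 4 and 5] with $\tilde{\mathcal O}(\epsilon^{-p_n})$ stochastic gradients, from any initial point (Theorems 2 and 3). They hold both with high probability and in expectation. Under the CQ, the same bound covers all constraint evaluations and convex subproblems.

2. We prove that every randomized algorithm needs $\Omega(\epsilon^{-q_n})$ stochastic gradients, even if it may reuse samples freely (Theorem 4). Both $p_n$ and $q_n$ equal $3-13/n+\mathcal O(n^{-2})$, so the coefficient 13 is sharp. For example, $(q_{50},p_{50})\approx(2.742,2.778)$ and $(q_{100},p_{100})\approx(2.871,2.880)$.

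The improvement is in the order of $\epsilon$. Unlike [17], we need a bounded domain or level set, our constants grow at least exponentially with $n$, and our subproblems are convex composite problems instead of simple proximal steps.

### 1.2 Notation and preliminaries

Norms are Euclidean or spectral, $\mathbf d$ is the distance between sets, and $\mathcal N_X$ is the normal cone. The matrix $\nabla c(x)$ has columns $\nabla c_i(x)$. Let $\Lambda=\{\lambda:\lambda_i\ge0,\ i\in\mathcal I\}$, and let $[u]_\Lambda$ be the projection of $u$ onto $\Lambda$. The constraint violation and the stationarity residual are

$$
v(x)=[c(x)]_\Lambda=(c_{\mathcal E}(x),[c_{\mathcal I}(x)]_+),\qquad
\operatorname{res}(x,\lambda)=\mathbf d\big(\nabla f(x)+\partial h(x)+\nabla c(x)\lambda,\,-\mathcal N_X(x)\big).
$$

Throughout, $\epsilon\in(0,1]$ is the tolerance and $\zeta\in(0,1/2)$ is a failure probability. The symbol $\mathcal O$ hides constants that depend on $n$, the diameter of $X$ and the constants below. The symbol $\tilde{\mathcal O}$ also hides powers of $\log(1/(\epsilon\zeta))$.

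**Assumption 1** *The set $X$ is nonempty, compact and convex. The maps $\nabla f$ and $\nabla c$ are $L$-Lipschitz on $X$, with $L>0$. The function $h$ is convex and finite near $X$.*

Hence there are $C,G>0$ such that, on $X$, $\|c\|\le C$ and the norms of $\nabla f$, $\nabla c$ and all subgradients of $h$ are at most $G$.

**Assumption 2** *For all $x,y\in X$, we have $\mathbb E[\nabla\mathbf F(x;\xi)]=\nabla f(x)$ and*

$$
\mathbb E\|\nabla\mathbf F(x;\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad
\mathbb E\|\nabla\mathbf F(x;\xi)-\nabla\mathbf F(y;\xi)\|^2\le L^2\|x-y\|^2 .
$$

**Assumption 3** *There is $\gamma>0$ such that $\mathbf d(\nabla c(x)v(x),-\mathcal N_X(x))\ge\gamma\|v(x)\|$ at every iterate $x$.*

**Remark 1** Assumptions 1 and 2 are Assumptions 1–4 of [17] for compact $X$. The inequality in Assumption 3 follows from the CQ of [17], as the proof of Theorem 5 there shows. We use it only for KKT points, and only at the output.

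### 1.3 Outline

Section 2 describes MLPM, and Section 3 collects auxiliary lemmas. Section 4 proves convergence. Section 5 gives the upper and lower complexity bounds, and Section 6 concludes. The hard instance is constructed in the Appendix.

## 2 Multilevel linearized penalty method

For $\beta,\rho>0$ define

$$
P(u)=\max_{\lambda\in\Lambda,\ \|\lambda\|\le\rho}\Big\{\langle\lambda,u\rangle-\frac{\|\lambda\|^2}{2\beta}\Big\},\qquad \Phi(x)=f(x)+h(x)+P(c(x)).
$$

The function $P$ is convex and $\rho$-Lipschitz. Its gradient is the maximizer and is $\beta$-Lipschitz. The multiplier attached to $x$ is

$$
\lambda(x):=\nabla P(c(x))=\min\{\beta,\ \rho/\|v(x)\|\}\,v(x).\tag{2}
$$

For $\rho\ge\beta C$, $\Phi$ is the augmented Lagrangian of [17] with zero multiplier.

MLPM first searches for a point from which a continuous descent path can lower $\Phi$ by only $\mathcal O(\delta)$, where $\delta\in[\epsilon,1]$ is a parameter. It then descends from that point. The search combines Aldous's random sampling [3] with Vavasis's grid warm start [18], and we claim no novelty for it when the oracle is exact (see also [20]). What we add is a way to run both stages cheaply from stochastic gradients alone. For this we store increments of $f$ on a dyadic hierarchy, as in multilevel Monte Carlo for parametric integrals [10], and compute only those that are requested.

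**Increments.** Let $Q_0\supseteq X$ be a closed cube of diameter $D$. Its $2^{nj}$ closed dyadic subcubes of level $j$ have diameter $r_j=2^{-j}D$. A dyadic cube $Q$ that meets $X$ is called a *cell*, and we fix a point $x_Q\in Q\cap X$. We normalize $f(x_{Q_0})=0$. Put $A_{Q_0}=0$ and $B_{Q_0}=\nabla f(x_{Q_0})$. For a cell $Q$ with parent $Q'$, put

$$
A_Q=f(x_Q)-f(x_{Q'})-\langle\nabla f(x_{Q'}),x_Q-x_{Q'}\rangle,\qquad B_Q=\nabla f(x_Q)-\nabla f(x_{Q'}).
$$

Telescoping over $Q$ and its ancestors gives

$$
\nabla f(x_Q)=\sum_{R\supseteq Q}B_R,\qquad
f(x_Q)+\langle\nabla f(x_Q),x-x_Q\rangle=\sum_{R\supseteq Q}\big(A_R+\langle B_R,x-x_R\rangle\big).\tag{3}
$$

Let $U$ be uniform on $[0,1]$ and independent of $\xi$. At level $j\ge1$, the quantities

$$
\big\langle\nabla\mathbf F(x_{Q'}+U(x_Q-x_{Q'});\xi)-\nabla\mathbf F(x_{Q'};\xi),\ x_Q-x_{Q'}\big\rangle,\qquad
\nabla\mathbf F(x_Q;\xi)-\nabla\mathbf F(x_{Q'};\xi)\tag{4}
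$$

are unbiased for $A_Q$ and $B_Q$. Their variances are at most $16L^2r_j^4$ and $4L^2r_j^2$. At level 0 we use $\nabla\mathbf F(x_{Q_0};\xi)$. As in MLALM, each sample is used at no more than two points.

**Tables.** Let $J,K\ge0$ be the least integers with $Lr_J\le\epsilon/32$ and $Lr_K^2\le\delta/2$.

- The *gradient table* holds, for each cell of level at most $J$, an estimate $\hat B_Q$ with target error $\epsilon/(32(J+1))$.
- The *value table* holds, for each cell of level $j\le K$, estimates $\tilde A_Q$ and $\tilde B_Q$ with target errors $\delta/(4(K+1))$ and $\delta/(4(K+1)r_j)$.

An entry is computed when it is first needed, from its own samples, and is then stored. We use the estimator of Lemma 1 with failure probability $\zeta'=\zeta/(2^{nJ+2}+2^{nK+3})$.

**Scores.** For a cell $Q$ of level $K$, let $\tilde f_Q(x)=\sum_{R\supseteq Q}(\tilde A_R+\langle\tilde B_R,x-x_R\rangle)$. Split $Q$ into $\lceil\sqrt\rho\,\rceil^n$ equal subcubes. For each subcube $S$ that meets $X$, fix $x_S\in S\cap X$ and solve the convex problem

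$$
\min_{x\in S\cap X}\ \tilde f_Q(x)+h(x)+P\big(c(x_S)+\nabla c(x_S)^T(x-x_S)\big).\tag{5}
$$

The *score* $s(Q)$ is the least of these optimal values, and $y_Q$ is a point that attains it. Cubes that miss $X$ have score $+\infty$.

**Descent.** For $x\in X$ let $g(x)=\sum_{R\supseteq Q}\hat B_R$, where $Q$ is a level-$J$ cell containing $x$. With $\mu=(1+\rho)L+\sqrt{\beta\epsilon GL}$, we take the prox-linear step (see [8])

$$
x^+=\arg\min_{y\in X}\Big\{\langle g(x),y\rangle+h(y)+P\big(c(x)+\nabla c(x)^T(y-x)\big)+\frac\mu2\|y-x\|^2\Big\}.\tag{6}
$$

The procedure DESCENT$(x)$ repeats the following operations.

- Compute $x^+$. If $\mu\|x^+-x\|\le\epsilon/4$, stop the whole algorithm and output $\bar x=x^+$.
- Otherwise *accept* the step and set $x\leftarrow x^+$. If the steps accepted in this call have total length greater than $\ell:=80\delta/\epsilon$, return $x$.

**Algorithm 1** Multilevel Linearized Penalty Method (MLPM)

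**Require:** $x^1\in X$ and $\epsilon,\zeta,\delta,\beta,\rho$. Set $M=\lceil2^{nK/2}\rceil$.

1. Draw $\lceil M\log(2/\zeta)\rceil$ level-$K$ cubes independently and uniformly, and add one that contains $x^1$. Let $Q^*$ have the least score $s^*$ among them. Call a level-$K$ cube *low* if its score is below $s^*$.
2. Set $\hat x=$ DESCENT$(y_{Q^*})$.
3. Collect a level-$K$ cell containing $\hat x$. Repeatedly collect a new low cube that intersects a collected one, until none is left or $M$ cubes have been collected. Let $Q^\dagger$ be a collected cube of least score.
4. Call DESCENT$(y_{Q^\dagger})$. If this call returns, output $\bar x=x^1$.

## 3 Auxiliary lemmas

Assumptions 1 and 2 are in force throughout this section. The first lemma is the standard median-of-means construction [12].

**Lemma 1** *Let $\mathbb E\|Y-\mathbb EY\|^2\le V$. From $\mathcal O((1+V/e^2)\log(1/\zeta'))$ independent copies of $Y$, one can estimate $\mathbb EY$ within $e$ with probability at least $1-\zeta'$.*

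*Proof.* Form $\lceil8\log(1/\zeta')\rceil$ averages of $1+\lceil36V/e^2\rceil$ copies each. Each average is within $e/3$ of $\mathbb EY$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-\zeta'$. In that case some average is within $2e/3$ of more than half of the averages, and any such average is within $e$ of $\mathbb EY$. □

Since the entries use separate samples, we may regard both tables as filled before the run, independently of Step 1. Let $\mathcal G$ be the event that every entry meets its target. There are at most $2^{nJ+1}+2^{nK+2}$ entries, so $\mathrm P(\mathcal G)\ge1-\zeta/2$.

**Lemma 2** *On $\mathcal G$, we have $\|g(x)-\nabla f(x)\|\le\epsilon/16$ for all $x\in X$. Moreover, every level-$K$ cell $Q$ satisfies*

$$
\Phi(x)\ge s(Q)-\delta\quad\forall x\in Q\cap X,\qquad \Phi(y_Q)\le s(Q)+\delta.\tag{7}
$$

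*Proof.* By (3), the gradient error is at most $\epsilon/32+Lr_J\le\epsilon/16$. Also by (3), $|\tilde f_Q-f|\le\delta/2+Lr_K^2/2\le3\delta/4$ on $Q\cap X$. Linearizing $c$ on $S$ changes $P\circ c$ by at most $\rho L(\operatorname{diam}S)^2/2\le\delta/4$. So the objective of (5) is within $\delta$ of $\Phi$ on $S\cap X$, which gives (7). □

**Lemma 3** *On $\mathcal G$, let $\Delta=x^+-x$ in (6).*

*(i) If $\mu\|\Delta\|>\epsilon/4$, then $\Phi(x+\theta\Delta)\le\Phi(x)-\theta\epsilon\|\Delta\|/16$ for all $\theta\in[0,1]$.*

*(ii) If $\mu\|\Delta\|\le\epsilon/4$, then $\operatorname{res}(x^+,\lambda(x^+))\le\epsilon$.*

*Proof.* Let $m(y)$ be the objective of (6) without its quadratic term. Strong convexity of (6) gives $m(x^+)\le m(x)-\mu\|\Delta\|^2$. Convexity of $m$ then gives $m(x+\theta\Delta)\le m(x)-\theta\mu\|\Delta\|^2$. The linearization errors of $f$ and $P\circ c$ at $x+\theta\Delta$ total at most $(1+\rho)L\theta^2\|\Delta\|^2/2\le\theta\mu\|\Delta\|^2/2$. With Lemma 2 we obtain

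$$
\Phi(x+\theta\Delta)\le\Phi(x)+\theta\|\Delta\|\Big(\frac\epsilon{16}-\frac\mu2\|\Delta\|\Big),\tag{8}
$$

which proves (i).

For (ii), put $u=c(x)+\nabla c(x)^T\Delta$. The optimality condition of (6) is

$$
0\in g(x)+\partial h(x^+)+\nabla c(x)\nabla P(u)+\mu\Delta+\mathcal N_X(x^+).
$$

We have $\|\nabla P(u)\|\le\rho$ and $\|\lambda(x^+)-\nabla P(u)\|\le\beta L\|\Delta\|^2/2$. Therefore

$$
\operatorname{res}(x^+,\lambda(x^+))\le\frac\epsilon{16}+\big((1+\rho)L+\mu\big)\|\Delta\|+\frac{\beta GL}2\|\Delta\|^2\le\frac\epsilon{16}+\frac\epsilon2+\frac\epsilon{32}<\epsilon.\qquad\square
$$

**Lemma 4** *Let $d=\max\{n,4\}$. Every run of MLPM evaluates*

$$
\tilde{\mathcal O}\Big(\delta^{-(d+4)/4}+\epsilon^{-2}(\delta/\epsilon)^{(d-2)/(d-1)}\Big)\tag{9}
$$

*stochastic gradients, with a constant that depends only on $n,D,L,\sigma$. The number of evaluations of $(c,\nabla c)$ and of subproblems (5) and (6) is $\tilde{\mathcal O}(\lceil\sqrt\rho\,\rceil^n\delta^{-d/4}+\mu\delta\epsilon^{-2})$.*

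*Proof.* A cube meets at most $3^n$ cubes of its own level. Steps 1 and 3 therefore score at most $M'=\tilde{\mathcal O}(M)=\tilde{\mathcal O}(\delta^{-d/4})$ cubes. At level $j$, the number of their ancestors is at most

$$
\min\{M',2^{dj}\}\le(M')^{1-4/d}\,16^j.
$$

By (4), Lemma 1 and the minimality of $K$, a level-$j$ entry of the value table costs $\tilde{\mathcal O}(16^{-j}\delta^{-2})$. Summing over the $K+1$ levels gives the first term of (9).

In each call of DESCENT, $g$ is evaluated on a polygonal path of length at most $\ell$, and $\ell\ge1$. Such a path meets $\mathcal O(\min\{2^{dj},2^j\ell\})$ cubes of level $j$, and

$$
\min\{2^{dj},2^j\ell\}\le(2^{dj})^{\frac1{d-1}}(2^j\ell)^{\frac{d-2}{d-1}}=4^j\ell^{\frac{d-2}{d-1}}.
$$

A level-$j$ entry of the gradient table costs $\tilde{\mathcal O}(4^{-j}\epsilon^{-2})$. Summing over the $J+1$ levels gives the second term.

Finally, one score needs at most $\lceil\sqrt\rho\,\rceil^n$ subproblems, and one call of DESCENT makes at most $1+4\mu\ell/\epsilon$ steps. □

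## 4 Global convergence analysis

The next theorem places no condition on the initial point or on the penalty parameters. The search only compares scores, so the initial gap $\Phi(x^1)-\min_X\Phi$ never enters. In [17], this gap is what makes an infeasible start more expensive.

**Theorem 1** *Under Assumptions 1 and 2, for any $x^1\in X$, $\beta,\rho>0$ and $\delta\in[\epsilon,1]$, the output of MLPM satisfies $\operatorname{res}(\bar x,\lambda(\bar x))\le\epsilon$ with probability at least $1-\zeta$.*

*Proof.* Condition on the tables, and order the $2^{nK}$ cubes by score. Step 1 misses the first $M$ of them with probability at most $\exp(-M^22^{-nK}\log(2/\zeta))\le\zeta/2$. So with probability at least $1-\zeta$, the event $\mathcal G$ holds and fewer than $M$ cubes are low. We work on this event. By Lemma 3(ii), it suffices to show that the algorithm stops inside one of the two calls of DESCENT.

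Suppose the first call returns. Lemma 3(i) and (7) give

$$
\Phi(\hat x)<\Phi(y_{Q^*})-\epsilon\ell/16\le s^*-4\delta .
$$

By (7), the first cell collected in Step 3 has score below $s^*-3\delta$. Step 3 therefore collects its entire connected component $\mathcal C$ in the intersection graph of the low cubes. In addition,

$$
\Phi(y_{Q^\dagger})\le s(Q^\dagger)+\delta<s^*-2\delta .
$$

Consider the polygonal path formed by the accepted steps of the second call. By Lemma 3(i), $\Phi<s^*-2\delta$ on the whole path. By (7), every level-$K$ cube that meets the path is low. These finitely many closed cubes cover a connected set and include $Q^\dagger$, so they all belong to $\mathcal C$. Hence, on the path,

$$
\Phi\ge s(Q^\dagger)-\delta\ge\Phi(y_{Q^\dagger})-2\delta .
$$

Lemma 3(i) now bounds the length of the path by $32\delta/\epsilon<\ell$, so the second call cannot return. Since it makes finitely many steps, it stops the algorithm. □

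## 5 Oracle complexity analysis

We use the two solution concepts of [17].

**Definition 1** *A random $x\in X$ is an $\epsilon$-stationary point of (1) if, for some random $\lambda\in\Lambda$,*

$$
\mathbb E[\operatorname{res}^2(x,\lambda)]\le\epsilon^2,\qquad \mathbb E[\mathbf d^2(\nabla c(x)v(x),-\mathcal N_X(x))]\le\epsilon^2 .
$$

**Definition 2** *A random $x\in X$ is an $\epsilon$-KKT point of (1) if, for some random $\lambda\in\Lambda$,*

$$
\mathbb E[\operatorname{res}^2(x,\lambda)]\le\epsilon^2,\qquad \mathbb E\|v(x)\|^2\le\epsilon^2,\qquad \mathbb E\Big[\sum_{i\in\mathcal I}\lambda_i|c_i(x)|\Big]\le\epsilon .
$$

With $d=\max\{n,4\}$, we set

$$
\delta=\epsilon^{4(3d-4)/(d^2+7d-12)}.\tag{10}
$$

Then $\delta/\epsilon=\epsilon^{-(d-1)(d-4)/(d^2+7d-12)}\ge1$. Both terms of (9) equal $\epsilon^{-p_n}$, because

$$
\frac{(d+4)(3d-4)}{d^2+7d-12}=2+\frac{(d-2)(d-4)}{d^2+7d-12}=p_n .
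$$

Bounds in probability yield bounds in expectation as follows. At $(x,\lambda(x))$, each of the four unsquared measures in Definitions 1 and 2 is at most $Z=(2+\rho)(1+G)(1+C)$. Run MLPM with tolerance $\epsilon/2$ and $\zeta=\epsilon^2/(2Z^2)$. The failure event then adds at most $\epsilon^2/2$ to each expectation. If $\rho$ is polynomial in $1/\epsilon$, this changes the complexity only by logarithmic factors.

### 5.1 Towards an $\epsilon$-stationary point

**Theorem 2** *Let Assumptions 1 and 2 hold. Choose $\delta$ by (10), $\beta=(2G+1)/\epsilon$ and $\rho=\beta C$. From any $x^1\in X$, MLPM uses $\tilde{\mathcal O}(\epsilon^{-p_n})$ stochastic gradients, and with probability at least $1-\zeta$,*

$$
\operatorname{res}(\bar x,\lambda(\bar x))\le\epsilon,\qquad \mathbf d(\nabla c(\bar x)v(\bar x),-\mathcal N_X(\bar x))\le\epsilon .
$$

*In particular, an $\epsilon$-stationary point of (1) is found with oracle complexity $\tilde{\mathcal O}(\epsilon^{-p_n})$.*

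*Proof.* The count is Lemma 4, whose constant does not depend on $\beta$ or $\rho$. On the event of Theorem 1, the bounds on $\nabla f$ and $\partial h$ give

$$
\mathbf d(\nabla c(\bar x)\lambda(\bar x),-\mathcal N_X(\bar x))\le2G+1.\tag{11}
$$

By (2), $\lambda(\bar x)=\beta v(\bar x)$. Since $\mathcal N_X(\bar x)$ is a cone, we may divide (11) by $\beta$. □

Here $\rho$ grows as $\epsilon\to0$. The number of constraint evaluations in Lemma 4 is then polynomial in $1/\epsilon$, with a degree that depends on $n$. Under the CQ this extra cost disappears.

### 5.2 Towards an $\epsilon$-KKT point

**Theorem 3** *Let Assumptions 1–3 hold. Choose $\delta$ by (10), $\rho=(2G+2)/\gamma$ and $\beta=\max\{\rho,\rho^2\}/\epsilon$. From any $x^1\in X$, MLPM uses $\tilde{\mathcal O}(\epsilon^{-p_n})$ stochastic gradients, constraint evaluations and convex subproblems. With probability at least $1-\zeta$,*

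$$
\operatorname{res}(\bar x,\lambda(\bar x))\le\epsilon,\qquad\|v(\bar x)\|\le\epsilon,\qquad\sum_{i\in\mathcal I}\lambda_i(\bar x)|c_i(\bar x)|\le\epsilon .
$$

*In particular, an $\epsilon$-KKT point of (1) is found with oracle complexity $\tilde{\mathcal O}(\epsilon^{-p_n})$.*

*Proof.* Now $\rho$ and $\mu$ do not depend on $\epsilon$, so all counts follow from Lemma 4. The vector $\lambda(\bar x)$ is a nonnegative multiple of $v(\bar x)$. Assumption 3 and (11) thus give $\|\lambda(\bar x)\|\le(2G+1)/\gamma<\rho$, and (2) forces $\lambda(\bar x)=\beta v(\bar x)$. Hence

$$
\|v(\bar x)\|\le\rho/\beta\le\epsilon,\qquad \sum_{i\in\mathcal I}\lambda_i(\bar x)|c_i(\bar x)|\le\beta\|v(\bar x)\|^2\le\rho^2/\beta\le\epsilon.\qquad\square
$$

**Remark 2** A bounded level set suffices for the high-probability statement of Theorem 3. Let $X$ be unbounded, with $G$ valid on all of $X$. Suppose that

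$$
\{x\in X:(f+h)(x)\le(f+h)(x^1)+\rho\|v(x^1)\|+1\}
$$

lies in the interior of a known cube $Q_0$, and run MLPM on $X\cap Q_0$. On the event of Theorem 1, (7) and (8) give $\Phi(\bar x)\le\Phi(x^1)+2\delta+\epsilon^2/\mu$. Since $0\le P\circ c\le\rho\|v\|$, the output is interior to $Q_0$ for small $\epsilon$. The normal cones of $X$ and $X\cap Q_0$ then agree at $\bar x$.

**Remark 3** For large $n$, (10) gives $\delta\approx\epsilon^{12/n}$. A path-integrated estimator such as SPIDER [9] would spend about $\delta\epsilon^{-3}$ gradients on the descent, for an exponent near $3-12/n$. But a long path in a bounded set must revisit coarse cells, and the stored increments save a further factor of about $\epsilon^{1/n}$. The next theorem shows that no more can be saved at order $1/n$.

### 5.3 A lower bound

We allow any randomized algorithm of the following kind. Samples $\xi^1,\xi^2,\dots$ are drawn independently. At each query the algorithm adaptively chooses a point $x\in X$ and an index $k$, new or old, and receives $\nabla\mathbf F(x;\xi^k)$.

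**Theorem 4** *For each $n$ there is $c_n>0$ such that the following holds for all small $\epsilon$. For every algorithm that makes at most $c_n\epsilon^{-q_n}$ queries, there is an instance of (1) on which its output is neither an $\epsilon$-stationary point nor an $\epsilon$-KKT point. The instance has $X=[-1,1]^n$, $h=0$ and $c=0$, and satisfies Assumptions 1–3 with $L=\sigma=G=1$.*

*Proof.* It suffices to find instances with $L,\sigma,G\le C_0$, where $C_0$ depends only on $n$, on which the output violates

$$
\mathbf d(\nabla f(x),-\mathcal N_X(x))\le\epsilon\tag{12}
$$

with probability at least $1/3$. We then divide $\mathbf F$ by $C_0$ and rescale $\epsilon$ by a constant.

For $n\le13$, take $\mathbf F_\pm(x;\xi)=\frac12(x_1\mp2\epsilon)^2+\xi x_1$ with $\xi$ standard normal. No point satisfies (12) for both signs. A run of $N$ queries reveals at most $N$ independent normal variables of mean $\mp2\epsilon$ and variance 1. By Pinsker's inequality, the two output laws differ by at most $2\epsilon\sqrt N$ in total variation. If $N\le\epsilon^{-2}/36$, one of the two signs therefore has failure probability at least $1/3$.

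The case $n\ge14$ is proved in the Appendix. □

## 6 Conclusion

On a bounded domain of fixed dimension, approximate stationary and KKT points of (1) can be found with polynomially fewer than $\epsilon^{-3}$ stochastic gradients, from any initial point. The optimal exponent lies in $[q_n,p_n]$. It equals 2 for $n\le4$, lies strictly between 2 and 3 for $n\ge14$, and is $3-13/n+\mathcal O(n^{-2})$ for large $n$. We have not determined its exact value for $n\ge5$. Because of its dependence on $n$, we do not propose MLPM as a practical replacement for momentum methods in high dimension.

## Appendix

We prove Theorem 4 for $n\ge14$. Symbols introduced here are local to the Appendix, and asymptotic notation refers to $\epsilon\to0$ with $n$ fixed.

The instance is a hidden valley of width about $w$, made of flat plates joined by wires. A gentle slope on each plate points to its exit. This slope extends over a much larger width $r$, which allows mean-squared smooth noise to conceal it. Hidden paths are standard in lower bounds for local search [1, 18]. A reversed path that removes unwanted stationary points appears in [13], and the Bernoulli noise follows [4].

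### A. The hard instance

**Parameters.** Put $\nu=n-2$, $n_b=\lceil(2\nu+3)/5\rceil$ and $n_a=\nu-n_b$. Write $x=(y,z)$, where $z\in\mathbb R$ and $y=(a,b,\tau)\in\mathbb R^{n_a}\times\mathbb R^{n_b}\times\mathbb R$. Let

$$
r=\epsilon^{(\nu-11)/(\nu^2-11)}.
$$

List the points of $(10r\mathbb Z^\nu\cap[-\frac12,\frac12]^\nu)\times\{0\}$ as $m_i=(m_i^a,m_i^b,0)$, $i=1,\dots,T$, so that consecutive points are grid neighbours. Then $T=\Theta(r^{-\nu})$. With a constant $C_1\ge1$ fixed below, set

$$
\kappa=16C_1\epsilon,\qquad w^2=17\kappa rT.
$$

We have $r=o(1)$, $\epsilon=o(w^2)$ and $r/w=\Theta(\epsilon^{-5\nu/(\nu^2-11)})\to\infty$. It follows that $r/\epsilon=\Theta((r/w)^{(\nu-1)/5})$ and $T=\Theta((r/w)^{(\nu-11)/5})$. Since $n_b-1\ge(2\nu-2)/5$ and $n_a-1\ge(3\nu-12)/5$,

$$
\frac{Tr^2}{\epsilon^2}=\Theta(\epsilon^{-q_n}),\qquad\Big(\frac wr\Big)^{n_b-1}=\mathcal O\Big(\frac{\epsilon^2}{r^2}\Big),\qquad\Big(\frac wr\Big)^{n_a-1}=\mathcal O\Big(\frac{\epsilon^2}{Tr^2}\Big).\tag{13}
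$$

**The chain.** Draw all $a_i$ and $b_i^+$ independently and uniformly from the balls of radius $r$ about $m_i^a$ and $m_i^b$. Put $b_i^-=m_i^b+(2r,0,\dots,0)$. The $i$th *plate* is

$$
\Pi_i=\{(a_i,b,0):\|b-m_i^b\|\le2r\},
$$

and it contains the points $e_i^\pm=(a_i,b_i^\pm,0)$. Let $t_0$ be the unit vector of the $\tau$-axis. For $i<T$, the $i$th *wire* consists of the three segments

$$
e_i^+\ \to\ e_i^++(-1)^irt_0\ \to\ e_{i+1}^-+(-1)^irt_0\ \to\ e_{i+1}^- .
$$

Its length is at most $17r$. The plates and segments, in this order, are the *pieces* of the chain. We also count the point $o=e_1^-$ as a piece placed before $\Pi_1$.

Consecutive pieces are orthogonal and share one point. Nonconsecutive pieces are at least $r$ apart, for the following reasons.

- Plates lie in $\{\tau=0\}$, and middle segments lie in $\{|\tau|=r\}$.
- Wires with neighbouring indices lie on opposite sides of $\{\tau=0\}$.
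- On each plate, $\|b_i^+-b_i^-\|\ge r$.
- For every remaining pair, the $(a,b)$-projections lie within $\sqrt5\,r$ of disjoint vertices or edges of the grid, and these are at least $10r$ apart.

**The valley.** For $p$ in the chain, let $\pi(p)$ be $w^2$ plus $\kappa$ times the length of wire that precedes $p$. Thus $\pi(p)\in[w^2,2w^2]$. The pairs $(p,\pi(p))$ are the *regular wells*, and $(o,w^2/2)$ is the *extra well*. Define

$$
V(y,z)=\min\Big\{w^2\big(z+\tfrac74\big),\ \min_{\text{wells }(p,\pi)}\big(\tfrac12\|y-p\|^2-\pi z\big)\Big\},\qquad
W(x)=\max_{u\in\mathbb R^n}\{V(u)-\|u-x\|^2\}.
$$

The first term of $V$ is the *background*. A term is *active* at a point if it attains the minimum there. The passage from $V$ to $W$ is the regularization of Lasry and Lions [14].

**Lemma A.1** *The maximizer $u=(y',z')$ is the unique point for which $2(u-x)$ is a convex combination of the gradients of the terms active at $u$. The gradient $\nabla W(x)=2(u-x)$ is 6-Lipschitz. For $x\in X$ we have $|z'-z|\le w^2$, and every well active at $u$ satisfies $\|y'-p\|\le4w$ and $\|y-p\|\le6w$. Removing wells with $\|y-p\|>6w$ does not change $\nabla W(x)$.*

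*Proof.* The function $V-\frac12\|\cdot\|^2$ is a minimum of concave functions, so $\Upsilon=\|\cdot\|^2-V$ is 1-strongly convex. We have $W(x)=\Upsilon^*(2x)-\|x\|^2$, and $\nabla\Upsilon^*$ is 1-Lipschitz. Danskin's formula for $\partial\Upsilon$ now gives the first two assertions.

Every term has a $z$-derivative of size at most $2w^2$, so $|z'-z|\le w^2$ and $|z'|\le2$. Comparing an active well with the background gives $\frac12\|y'-p\|^2\le8w^2$, and hence $\|y'-y\|\le2w$. Removing inactive wells preserves the condition that characterizes $u$. □

**The slopes.** Let $\psi(\cdot)=(\|\cdot\|^2+\epsilon^2)^{1/2}$. Fix smooth functions with values in $[0,1]$ as follows.

- $\omega$ equals 1 on the ball of radius 3 and is supported in the ball of radius 4.
- $\chi_+$ vanishes on $(-\infty,0]$, and $\chi_+(1)=1$.
- $\chi_-$ equals 1 on $[-0.9,-0.5]$ and is supported in $(-1,0)$.

Define

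$$
H_i^\pm(x)=8\epsilon\,\chi_\pm(z)\,\omega\Big(\frac{y-m_i}r\Big)\psi(b-b_i^\pm),\qquad
f(x)=W(x)+2\epsilon\psi(y-o)+\sum_{i=1}^T\big(H_i^+(x)+H_i^-(x)\big).
$$

Terms with different $i$ have disjoint supports, on which $\psi(b-b_i^\pm)=\mathcal O(r)$. Also $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le1/\psi$. So on $X$ we have $\|\nabla^2(f-W)\|=\mathcal O(1)$ and

$$
\|\nabla(f-W)\|\le(C_1-1)\epsilon,\tag{14}
$$

where $C_1$ depends only on $\omega$ and $\chi_\pm$. This fixes $C_1$.

**The noise.** Take a smooth dyadic partition of unity $(\varphi_j)_{j\ge0}$ on $\mathbb R^{n_b}$. Here $\varphi_j$ is supported in $\{\|b\|\le2^{j+1}\epsilon\}$, and also in $\{\|b\|\ge2^{j-1}\epsilon\}$ if $j\ge1$. Its $k$th derivatives are $\mathcal O((2^j\epsilon)^{-k})$. Put $H_{ij}(x)=H_i^+(x)\varphi_j(b-b_i^+)$. Then $H_{ij}\equiv0$ unless $2^j\epsilon\le10r$, and

$$
\|\nabla H_{ij}\|=\mathcal O(\epsilon),\qquad\|\nabla^2H_{ij}\|=\mathcal O(2^{-j}).
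$$

Each point lies in at most three of the supports. With independent $\xi_{ij}\sim\mathrm{Bernoulli}(4^{-j})$, let

$$
\mathbf F(x;\xi)=f(x)+\sum_{i,j}(4^j\xi_{ij}-1)H_{ij}(x).
$$

The gradient of $\mathbf F$ is unbiased, with variance at most $\sum4^j\|\nabla H_{ij}\|^2=\mathcal O(r^2)$. For a unit vector $t$,

$$
\mathbb E\|\nabla^2(\mathbf F-f)\,t\|^2\le\sum4^j\|\nabla^2H_{ij}\|^2=\mathcal O(1).
$$

Integrating along segments gives mean-squared smoothness. Thus Assumptions 1 and 2 hold with $L,\sigma,G=\mathcal O(1)$. Assumption 3 holds because $c=0$.

### B. Location of the stationary points

**Lemma B.1** *For small $\epsilon$, if $x=(y,z)\in X$ satisfies (12), then $y$ is within $6w$ of $\Pi_T$.*

*Proof.* Let $u=(y',z')$ be as in Lemma A.1, with $y'=(a',b',\tau')$. Activity always refers to $u$. Let $\theta$ be the total weight of the wells in a convex combination that represents $\nabla W(x)$. Condition (12) implies

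$$
\langle\nabla f(x),x-\tilde x\rangle\le\epsilon\|x-\tilde x\|\qquad\forall\tilde x\in X.\tag{15}
$$

*(a) We have $z>-1$.* Suppose $z=-1$. The background equals $(\frac34+o(1))w^2$, and every regular well has value at least $(1-o(1))w^2$. So no regular well is active, and $\nabla_yW=\theta(y'-o)=2(y'-y)$. Thus $y-o=(1-\theta/2)(y'-o)$.

The functions $H_i^\pm$ vanish near $x$. Hence (15) with $\tilde x=(o,-1)$ gives $2\epsilon\|y-o\|^2/\psi(y-o)\le\epsilon\|y-o\|$. It follows that $\|y-o\|\le\epsilon$ and $\|y'-o\|\le2\epsilon$. The extra well then has value $(\frac12+o(1))w^2$ and is the only active term. So $\partial_zf\le-w^2/2+C_1\epsilon<-\epsilon$, which contradicts (15).

*(b) The wells carry substantial weight.* By (a) and (15), $\partial_zf\le\epsilon$. Hence $(1-3\theta)w^2\le\partial_zW\le C_1\epsilon$, and $\theta\ge1/4$. So $y$ is within $6w$ of the chain and is interior to $[-1,1]^{n-1}$. This gives $\|\nabla_yf\|\le\epsilon$. Write $\nabla_yW=\theta\bar v$, where $\bar v$ is a convex combination of the vectors $y'-p$ over the active wells. By (14),

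$$
\|y'-y\|\le C_1\epsilon/2,\qquad\|\bar v\|\le4C_1\epsilon=\kappa/4.\tag{16}
$$

Since $w=o(r)$, the active wells lie in at most two pieces, and these are consecutive. By strict convexity, each piece contains at most one.

*(c) Some active well has $\|y'-p\|^2=o(w^2)$.* If there is only one active point, this follows from (16). Otherwise let $p_1,p_2$ be the active points, and let $e$ be the common point of their pieces. Orthogonality gives $\|p_k-e\|\le\|p_1-p_2\|\le8w$. Optimality of $p_k$ in its piece gives $\langle y'-p_k,p_k-e\rangle\ge-2\kappa\|p_k-e\|$. Therefore

$$
\langle y'-p_k,y'-e\rangle\ge\|y'-p_k\|^2-16\kappa w .
$$

Averaging with the weights of $\bar v$ yields $\min_k\|y'-p_k\|^2\le12w\|\bar v\|+16\kappa w=o(w^2)$.

*(d) There are two cases.* Suppose the background is inactive. Then $\theta=1$ and $\partial_zf<-\epsilon$, so $z=1$. The extra well is inactive, because the regular well at $o$ has a smaller value. We call this the *forward case*.

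Suppose instead that the background is active. Equating it with the well from (c) gives

$$
z'=-\frac{7/4+o(1)}{1+\pi/w^2}.
$$

For the extra well this would be $-\frac76+o(1)$, which is impossible. So that well is regular, and $z'\in[-\frac78-o(1),-\frac7{12}+o(1)]$. Thus $z\in[-0.9,-0.5]$. We call this the *backward case*.

Orient the chain by increasing index in the forward case and by decreasing index in the backward case. In both cases some regular well is active, and $-z'\pi(p)$ decreases along each oriented segment at the rate $\kappa'=|z'|\kappa>\kappa/2$. Assign a point shared by two plates or segments to the later one. Let $p_1$ be the first active regular point.

*(e) The point $p_1$ lies on a plate.* Suppose it lies on a segment with unit direction $t$ and final point $e\ne p_1$. Optimality gives $\langle y'-p_1,t\rangle\le-\kappa'$. Any other active point $p_2$ lies in the next piece, which contains $e$ and is orthogonal to $t$. So $\langle y'-p_2,t\rangle=\langle y'-e,t\rangle\le-\kappa'$. Then $\|\bar v\|\ge\kappa'$, contrary to (16).

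Hence $p_1$ is the projection of $y'$ onto some plate $\Pi_i$. Let $e=(a_i,b_e,0)$ be $e_i^+$ in the forward case and $e_i^-$ in the backward case. Any other active well lies on the segment leaving $e$ or is the extra well at $e=o$. Its $b$-coordinate is therefore $b_e$.

*(f) The vector $\eta=b'-b_e$ has norm less than $\kappa/4$.* The $b$-component of each active $y'-p$ has nonnegative inner product with $\eta$. For $p_1$ this is the projection inequality, and for any other active well that component equals $\eta$. By (d) and $\|y-m_i\|<3r$,

$$
\nabla_bf(x)=\theta\bar v_b+8\epsilon\nabla\psi(b-b_e)+2\epsilon\nabla_b\psi(y-o).
$$

Suppose $\|\eta\|\ge\kappa/4=4C_1\epsilon$. Then (16) gives $\langle\nabla\psi(b-b_e),\eta/\|\eta\|\rangle\ge1/2$. So $\|\nabla_bf\|\ge4\epsilon-2\epsilon>\epsilon$, a contradiction.

*(g) No segment leaves $e$.* Suppose one does, with direction $t=\pm t_0$. Put $s=\langle y'-e,t\rangle$ and $\alpha=[s+\kappa']_+$, so that $\alpha<r$. The value of the well at $e+\alpha t$, minus that of the well at $p_1$, is at most

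$$
\tfrac12\|\eta\|^2+\tfrac12(s-\alpha)^2-\tfrac12s^2-\kappa'\alpha=\tfrac12(\|\eta\|^2-\alpha^2).
$$

Since $p_1$ is active, $\alpha\le\|\eta\|<\kappa/4$, and so $s<-\kappa/4$. Every active point satisfies $\langle y'-p,t\rangle\le s$. This contradicts (16).

So either $i=T$ in the forward case, or $i=1$ in the backward case. In the latter, the value of the extra well minus that of the well at $p_1$ is at most $\frac12\|\eta\|^2-\frac12|z'|w^2<0$. Then $p_1$ would not be active. Thus $i=T$, and Lemma A.1 completes the proof. □

### C. The cost of reaching the last plate

Count the output as one more query. Suppose there are at most $N\le c_0Tr^2/\epsilon^2$ queries in total, for a small constant $c_0>0$. Probabilities refer to the chain, the samples and the algorithm's own randomness.

Let $Z_i=\{(y,z):\|y-m_i\|\le10r\}$. A point belongs to at most $3^\nu$ of these sets. So for some fixed $i<T$, the expected number of queries in $Z_i$ is at most $3^\nu N/(T-1)$. By Markov's inequality, with probability at least $7/8$ the run makes at most

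$$
N_0=\lceil8\cdot3^\nu N/(T-1)\rceil=\mathcal O(1+c_0r^2/\epsilon^2)
$$

queries in $Z_i$.

Define a *truncated oracle* by removing all pieces after $\Pi_i$ from $V$, and removing the terms $\sum_j4^j\xi_{ij}H_{ij}$ from $\mathbf F$. Run the algorithm on this oracle with the same randomness. The queries of this truncated run are independent of $b_i^+$, of $a_{i+1},\dots,a_T$, and of all $\xi^k_{ij}$ with this index $i$.

Split each wire into two halves at the midpoint of its middle segment. By Lemma A.1, the two oracles give the same answer to a query $(x,k)$ unless one of the following occurs.

1. For some $j$, $\xi_{ij}^k=1$ and $x\in\operatorname{supp}H_{ij}$.
2. The point $y$ is within $6w$ of the first half of wire $i$.
3. The point $y$ is within $6w$ of a later part of the chain.

We bound the probability of each event for one query of the truncated run, conditionally on that whole run.

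Event 1 requires $x\in Z_i$. Since $n_b\ge3$, its probability is at most

$$
\sum_{j:\,2^j\epsilon\le10r}4^{-j}\big(2^{j+1}\epsilon/r\big)^{n_b}=\mathcal O(\epsilon^2/r^2).
$$

A half wire that touches $\Pi_l$ lies within $8r$ of $m_l$. So event 2 also requires $x\in Z_i$. On the first half of wire $i$, the $b$-coordinate is $(1-s)b_i^++s\,b_{i+1}^-$ for some $s\in[0,\frac12]$. Discretize $s$ with spacing $w/r$. Event 2 then confines $b_i^+$ to $\mathcal O(r/w)$ balls of radius $\mathcal O(w)$. By (13), its probability is $\mathcal O((w/r)^{n_b-1})=\mathcal O(\epsilon^2/r^2)$.

In event 3, $y$ is near a plate $\Pi_l$ with $l>i$, or near a half wire that touches such a plate. This requires $x\in Z_l$, which leaves at most $3^\nu$ values of $l$. The $a$-coordinate of the nearby point is $a_l$ or $(1-s)a_l+s\,a_{l\pm1}$ with $s\in[0,\frac12]$. Condition also on all $a_{l'}$ with $l'\ne l$, and apply the same covering argument to $a_l$. By (13), the probability is $\mathcal O((w/r)^{n_a-1})=\mathcal O(\epsilon^2/(Tr^2))$.

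Now suppose the output of the true run satisfies (12). By Lemma B.1, event 3 occurs at its last query. The two runs make the same queries up to and including the first query at which any of events 1–3 occurs. Hence at least one of the following holds.

- The true run makes more than $N_0$ queries in $Z_i$.
- Event 1 or 2 occurs at one of the first $N_0$ queries that the truncated run makes in $Z_i$.
- Event 3 occurs at one of the at most $N$ queries of the truncated run.

The success probability is therefore at most

$$
\frac18+\mathcal O\Big(\frac{N_0\epsilon^2}{r^2}\Big)+\mathcal O\Big(\frac{N\epsilon^2}{Tr^2}\Big)=\frac18+\mathcal O(c_0)+o(1).
$$

This is at most $1/2$ for small $c_0$ and $\epsilon$. So for some fixed chain, the output violates (12) with probability at least $1/2$. Since $Tr^2/\epsilon^2=\Theta(\epsilon^{-q_n})$ by (13), Theorem 4 follows. □
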